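# Limits of Relative-State Consensus Protocols for Multi-Agent Systems with Unknown Lipschitz Nonlinear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large a Lipschitz constant any consensus protocol can tolerate. The agents are $\dot x_i=Ax_i+f(t,x_i)+Bu_i$, where $(A,B)$ is stabilizable, $B$ does not have full row rank, and $f$ is unknown and may depend on time. Li, Ren, Liu and Fu gave a fully distributed adaptive protocol that works below a threshold $\gamma_L$ defined by a linear matrix inequality. We prove that no causal relative-state protocol, even a centralized nonlinear one, exceeds $\gamma_L$ by more than the factor $\min\{45(\|A\|/\delta)^{1/2},\,13(\|A\|/\gamma_L)^{1/3}\}$, where $\delta$ is at least the distance to uncontrollability. For chains of $n$ integrators, their protocol is optimal up to an absolute constant, and the largest tolerable Lipschitz constant has exact order $n^{1/4}\exp(-2Gn/\pi)$, with $G$ Catalan's constant. For two such agents, a time-invariant nonlinearity of this size already rules out a uniform bound on the disagreement. A third-order example shows that neither exponent in the general factor can be lowered below $1/5$.

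## I. Introduction

Adaptive coupling weights allow a network of agents to reach consensus without knowing the spectrum of its communication graph. An edge-based protocol of this kind is designed in [1] for linear and Lipschitz nonlinear agents on undirected graphs. Output feedback is treated in [2] and directed graphs in [3]. Lipschitz agents on directed graphs are studied in [4].

For linear agents, [1] needs only stabilizability, which cannot be weakened. For Lipschitz agents, it needs a linear matrix inequality (LMI) that is feasible only up to a Lipschitz constant $\gamma_L$. Following [5], Remark 3 of [1] asserts that $\gamma_L$ reaches the distance of $(A,B)$ to uncontrollability. The matrix criterion of [5] was disputed in [6]. Infeasibility of an LMI, however, does not show that every other protocol fails.

The LMI expresses quadratic stabilizability, which is an $H_\infty$ condition [7]. Against dynamic unstructured uncertainty, nonlinear controllers are known to offer no advantage in several settings [8]. A Lipschitz nonlinearity has no memory, and for memoryless uncertainty nonlinear feedback can outperform linear feedback [9]. Limits on all feedback laws are known for scalar discrete-time Lipschitz plants [10], and Riccati criteria are known for multiplicative white noise [11]. We know of no earlier dimension-free bound on what arbitrary feedback can gain over the LMI when the uncertainty is bounded and memoryless.

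This paper proves such a bound when the nonlinearity is unknown, may depend on time, and may enter every state equation. Let $\gamma^*$ be the supremum of the Lipschitz constants tolerated by some relative-state protocol. We show that
$$\sqrt{\frac{\delta}{5\lambda}}\le\gamma_L\le\gamma^*\le20\sqrt{\frac{\|A\|}{\lambda}},$$
where $\lambda$ is the norm of the solution of one Riccati equation. For integrator chains we determine both thresholds up to absolute constants. They decay exponentially with the order $n$, although the distance to uncontrollability is $\sin\frac{\pi}{n+1}$.

Section II treats a general linear part, and Section III treats integrator chains. Time-invariant nonlinearities are considered in Section IV. Section V gives two examples, and Section VI concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_2$ for the $L_2$ norm in time. The space $H^1$ consists of the absolutely continuous functions on $[0,\infty)$ that lie in $L_2$ together with their derivatives. The standard basis vectors are $\mathbf b_1,\dots,\mathbf b_n$, and $\mathrm i=\sqrt{-1}$. The relation $\asymp$ means equality up to positive absolute constant factors.

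## II. Lipschitz Margin of Multi-Agent Systems with a General Linear Part

Consider $N\ge2$ agents
$$\dot x_i=Ax_i+f(t,x_i)+Bu_i,\qquad x_i\in\mathbf R^n,\tag{1}$$
where $(A,B)$ is stabilizable and $\operatorname{rank}B<n$. Let $\mathcal F_\gamma$ be the set of functions $f$ that are measurable in $t$, have $f(\cdot,0)$ locally bounded, and satisfy $\|f(t,x)-f(t,y)\|\le\gamma\|x-y\|$.

On a graph with adjacency matrix $(a_{ij})$, the protocol of [1] is
$$u_i=F\sum_{j}c_{ij}a_{ij}(x_i-x_j),\qquad \dot c_{ij}=\kappa_{ij}a_{ij}\|F(x_i-x_j)\|^2,\tag{2}$$
with $\kappa_{ij}=\kappa_{ji}>0$ and $c_{ij}(0)=c_{ji}(0)$.

**Lemma 1** ([1, Theorem 2], with $D_1=T=I$). *Suppose that $Q>0$ and $\tau>0$ satisfy*
$$AQ+QA^T-\tau BB^T+\gamma^2I+Q^2<0.\tag{3}$$
*Then (2) with $F=-B^TQ^{-1}$ reaches consensus on every connected undirected graph, for every $f\in\mathcal F_\gamma$.*

The statement in [1] concerns time-invariant $f$. Its proof uses the Lipschitz bound only at each fixed time, so it covers $\mathcal F_\gamma$. Let $\gamma_L$ be the supremum of the $\gamma$ for which (3) is feasible. We compare (2) with the following class.

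**Definition 1.** A *protocol* is any rule that determines $u_1(t),\dots,u_N(t)$ from the history of all relative states $x_i-x_j$ on $[0,t]$.

- It is *well posed at level $\gamma$* if, for every $f\in\mathcal F_\gamma$, every Carathéodory solution on an interval $[0,T)$ or $[0,T]$, including $T=0$, extends to $[0,\infty)$.
- It *tolerates $\gamma$* if, in addition, $x_i-x_j\to0$ along all these solutions.

The *Lipschitz margin* $\gamma^*$ is the supremum of the $\gamma$ tolerated by some protocol for some $N\ge2$.

Such a protocol may be centralized, may have unlimited memory and gain, and may assign a leader. Lemma 1 gives $\gamma_L\le\gamma^*$.

After an orthogonal change of coordinates, $B=\left[\begin{smallmatrix}0\\B_2\end{smallmatrix}\right]$ with $B_2$ of full row rank. Let $m=n-\operatorname{rank}B$, and let $[A_1\ A_2]$ be the first $m$ rows of $A$, with $A_1$ square. The pair $(A_1,A_2)$ is stabilizable by the Hautus test. Hence
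$$A_1^TX+XA_1-XA_2A_2^TX+I=0\tag{4}$$
has a unique solution $X>0$, and $A_1-A_2A_2^TX$ is Hurwitz. Put
$$a=\|A\|,\qquad\lambda=\|X\|,\qquad\delta=\min_{\omega\in\mathbf R}\sigma_{\min}[\,\mathrm i\omega I-A_1\ \ A_2\,]>0.$$
Restricting to left vectors of the form $(p,0)$ shows that $\delta$ is at least the distance to uncontrollability, $\min_{s\in\mathbf C}\sigma_{\min}[\,sI-A\ \ B\,]$.

**Theorem 1.** *Let $\gamma\ge20\sqrt{a/\lambda}$ or $\gamma>a$. Take any protocol that is well posed at level $\gamma$, and any initial state with $x_1(0)-x_2(0)\notin\operatorname{range}B$. Then there are a locally Lipschitz matrix function with $\|\Delta(t)\|\le\gamma$ and a solution for $f(t,x)=\Delta(t)x$ along which $x_1-x_2$ is unbounded and never zero.*

*Proof.* Write $e=x_1-x_2=(\xi,v)$ with $\xi\in\mathbf R^m$, so that $\xi(0)\ne0$. If $\gamma>a$, the choice $\Delta=-A+(\gamma-a)I$ gives $\dot\xi=(\gamma-a)\xi$, and we are done.

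Otherwise, rescale time. This replaces $A,\gamma,X$ by $A/a,\gamma/a,aX$, so we may assume
$$a=1,\qquad\gamma\le1,\qquad\lambda\gamma^2\ge400.$$
We take $\Delta=\left[\begin{smallmatrix}\Delta_1\\0\end{smallmatrix}\right]$. Whatever the inputs are,
$$\dot\xi=A_1\xi+A_2v+w,\qquad\|w\|\le\|e\|,\tag{5}$$
where $w=\Delta_1e$.

The protocol can make $v$ arbitrarily impulsive, so we filter it. Let $R=(I+A_1/2)^{-1}$, for which $\|R\|\le2$ and $\|R^{-1}\|\le3/2$. Define
$$\dot\chi=2(v-\chi),\quad\chi(0)=0,\qquad\eta=R\left(\xi-\tfrac12A_2\chi\right).$$
Differentiation gives
$$\dot\eta=A_1\eta+A_2\chi+Rw.\tag{6}$$

*Step 1: construction of $\Delta$.* Let $t_k=k/2$, $I_k=[t_k,t_{k+1}]$ and $\eta_k=\eta(t_k)$. At time $t_k$, choose a unit vector $d_k$ with
$$Xd_k=\lambda d_k,\qquad d_k^T\eta_k\ge0.$$
Put $\theta=0.4\gamma$ and $g_k(t)=\theta R^{-1}\exp(A_1(t-t_k))d_k$. Then $\|g_k\|\le\gamma$ on $I_k$. Set $\varepsilon=\|\xi(0)\|/(416\lambda)$ and $\varepsilon_k=2^{-k-1}\varepsilon$. We arrange that
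$$w=\|e\|g_k+\rho\ \text{ on }I_k,\qquad\int_{I_k}\|\rho\|\,dt\le\varepsilon_k.\tag{7}$$

Let $\Delta_1(0)=0$, and within $I_k$ start from $s_0=t_k$. Given $s_j$, choose a unit vector $\nu_j$ with $\nu_j^Te(s_j)=\|e(s_j)\|$, and choose $\tau_j>0$ with $\tau_j(2\|e(s_j)\|+\varepsilon_k)\le2^{-j-2}\varepsilon_k$. For $t\in[s_j,t_{k+1}]$ put
$$\Delta_1(t)=(1-\phi)\Delta_1(s_j)+\phi\,g_k(t)\nu_j^T,\qquad\phi=\min\{1,(t-s_j)/\tau_j\}.$$
By convexity, $\|\Delta_1\|\le\gamma$. Continue the solution by well-posedness. Stop at the first time $s_{j+1}$ at which $\|e-e(s_j)\|=\varepsilon_k/2$ or $t=t_{k+1}$, and repeat from there. By causality, changing $\Delta$ after $s_{j+1}$ does not affect the part of the solution already built.

Suppose that the $s_j$ accumulated at some $s^*$. Extending $\Delta$ by zero from $s^*$ would give an element of $\mathcal F_\gamma$, so $e$ would extend continuously to $s^*$. This contradicts $\|e(s_{j+1})-e(s_j)\|=\varepsilon_k/2$. Thus each $I_k$ takes finitely many steps, and $\Delta$ is locally Lipschitz.

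Where $\phi=1$, we have $\|\rho\|\le\big|\nu_j^Te-\|e\|\big|\le\varepsilon_k$. Where $\phi<1$, we have $\|\rho\|\le2\|e(s_j)\|+\varepsilon_k$. Each of these two sets contributes at most $\varepsilon_k/2$ to the integral, which proves (7).

*Step 2: the gain on one interval.* Let $V(z)=z^TXz$ and $\ell_k=\int_{I_k}\|e\|\,dt$. On $I_k$ define
$$\zeta(t)=\eta(t)+\int_t^{t_{k+1}}\exp(A_1(t-s))Rw(s)\,ds.$$
By (6), $\dot\zeta=A_1\zeta+A_2\chi$ and $\zeta(t_{k+1})=\eta_{k+1}$. By (4),
$$\tfrac{d}{dt}V(\zeta)=\|\chi+A_2^TX\zeta\|^2-\|\zeta\|^2-\|\chi\|^2.$$
By (7),
$$\zeta(t_k)=\eta_k+\theta\ell_kd_k+r_k,\quad\|r_k\|\le4\varepsilon_k,\qquad\|\zeta-\eta\|\le0.66\,\ell_k+4\varepsilon_k\ \text{ on }I_k.\tag{8}$$
The sign of $d_k$ gives $V(\eta_k+\theta\ell_kd_k)\ge V(\eta_k)+\lambda\theta^2\ell_k^2$, and $\lambda\theta^2\ge64$. Therefore
$$V(\eta_{k+1})\ge V(\eta_k)+64\ell_k^2-8\lambda\varepsilon_k(\|\eta_k\|+\ell_k)-\int_{I_k}(\|\zeta\|^2+\|\chi\|^2)\,dt.\tag{9}$$

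*Step 3: summation.* Fix $K\ge1$, put $S_K=(\sum_{k<K}\ell_k^2)^{1/2}$, and take $L_2$ norms over $[0,t_K]$. Since $\min_{I_k}\|\xi\|\le2\ell_k$ and $\|\dot\xi\|\le2\|e\|$, and since $\chi(t)=\int_0^t2\exp(-2(t-s))v(s)\,ds$,
$$\max_{I_k}\|\xi\|\le4\ell_k,\qquad\|\chi(t_k)\|\le2\sum_{j<k}\exp(j+1-k)\,\ell_j.\tag{10}$$
It follows that $\|\xi\|_2\le2S_K$, and that $\|\eta_k\|+\ell_k\le13S_K$ for $k<K$. It also follows that $S_K\ge\ell_0\ge\|\xi(0)\|/4=104\lambda\varepsilon$.

Next,
$$\|\chi\|_2^2\le\int_0^{t_K}\!\!\int_0^{t_K}\exp(-2|s-s'|)\|e(s)\|\|e(s')\|\,ds\,ds'\le\Big(1+\frac2{1-\exp(-1)}\Big)S_K^2,$$
because $2|s-s'|\ge\max\{0,|j-k|-1\}$ on $I_j\times I_k$. Hence $\|\chi\|_2\le2.05S_K$ and $\|\eta\|_2\le2\|\xi\|_2+\|\chi\|_2\le6.05S_K$. By (8) and $\lambda\ge400$,
$$\|\zeta\|_2\le6.05S_K+0.47S_K+3\varepsilon\le6.53S_K.$$
Thus $\|\zeta\|_2^2+\|\chi\|_2^2\le47S_K^2$. Summing (9) yields
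$$V(\eta_K)\ge64S_K^2-104\lambda\varepsilon S_K-47S_K^2\ge16S_K^2.\tag{11}$$

Suppose that $e$ is bounded. Then $\eta$ is bounded, so (11) gives $\ell_k\to0$. By (10), $\eta_K\to0$. This contradicts (11), since $S_K\ge\ell_0>0$.

Finally, suppose that $e(t^*)=0$. Replace $e$ and $w$ by zero after $t^*$, and choose the later $d_k$ by the same sign rule. The new signals satisfy (5) and (7), which is all that Steps 2 and 3 used. They are bounded, a contradiction. ∎

**Remark 1.** The protocol may learn $d_k$ immediately after $t_k$, and it then influences $\ell_k$. The proof is unaffected because the whole push on $I_k$ acts as a single jump at $t_k$, whose sign is already fixed. The gain $\lambda\theta^2\ell_k^2$ plays the role of the Itô correction in the white-noise criteria of [11], but a bounded perturbation produces it here.

We next bound $\gamma_L$ from below. For symmetric $Z$ and for $p\in H^1$ with values in $\mathbf R^m$, put
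$$\mathcal R(Z)=A_1Z+ZA_1^T+Z^2-A_2A_2^T,\qquad\mathcal E(p)=\|\dot p+A_1^Tp\|_2^2+\|A_2^Tp\|_2^2.$$
The following facts are standard linear-quadratic theory. We include the short proofs.

**Lemma 2.** *Let $g>0$.*

*(a) $\|p(t)\|^2\le\lambda\mathcal E(p)$ for all $p\in H^1$ and $t\ge0$.*

*(b) If $\mathcal R(Z)\le-g^2I$ for some $Z>0$, then $\gamma_L\ge g$.*

*(c) If $\mathcal E(p)\ge g^2\|p\|_2^2$ for all $p\in H^1$, then $\gamma_L\ge g$.*

*(d) $\gamma_L\le\delta$.*

*Proof.* (a) By (4), $\mathcal R(X^{-1})=0$. With $\nu=\dot p+A_1^Tp$,
$$\tfrac d{dt}\,p^TX^{-1}p=\|\nu+X^{-1}p\|^2-\|\nu\|^2-\|A_2^Tp\|^2.$$
Integrate from $t$ to $\infty$.

(b) Let $\gamma<g$. The matrix $Q=\left[\begin{smallmatrix}Z&-A_2\\-A_2^T&qI\end{smallmatrix}\right]$ is positive definite for large $q$. The upper left block in (3) is $\mathcal R(Z)+\gamma^2I<0$. Since $B_2B_2^T>0$, (3) holds for large $\tau$.

(c) Let $0<\gamma<g$. The form $\mathcal E(p)-\gamma^2\|p\|_2^2$ is at least $(1-\gamma^2/g^2)\mathcal E(p)$ and is coercive on $H^1$. Its minimum subject to $p(0)=p_0$ is a quadratic form $p_0^TZp_0$, and $Z>0$ by (a). Concatenating a smooth curve on $[0,t]$ with a minimizer gives
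$$p_0^TZp_0\le\int_0^t\big(\|\dot p+A_1^Tp\|^2+\|A_2^Tp\|^2-\gamma^2\|p\|^2\big)ds+p(t)^TZp(t).$$
Take $\dot p(0)=-(A_1^T+Z)p_0$ and differentiate at $t=0$. The result is $\mathcal R(Z)\le-\gamma^2I$, so (b) applies.

(d) Evaluate (3) on a complex unit vector $y=(p,0)$, and complete the square in $Qy$. This gives $\gamma<\|(A^T-\mathrm i\omega I)y\|$ for every real $\omega$. The minimum of the right side is $\delta$. ∎

**Theorem 2.** *For every stabilizable $(A,B)$ with $\operatorname{rank}B<n$,*
$$\sqrt{\frac{\delta}{5\lambda}}\le\gamma_L\le\gamma^*\le20\sqrt{\frac a\lambda},\tag{12}$$
*and*
$$\frac{\gamma^*}{\gamma_L}\le\min\left\{45\Big(\frac a\delta\Big)^{1/2},\ 13\Big(\frac a{\gamma_L}\Big)^{1/3}\right\}.\tag{13}$$

*Proof.* Lemma 1 and Theorem 1 give the last two inequalities in (12).

For the first, choose $\omega$ and a complex unit vector $p_0$ with $\|(A_1^T-\mathrm i\omega I)p_0\|^2+\|A_2^Tp_0\|^2=\delta^2$. The function $p=\exp(-(\delta+\mathrm i\omega)t)p_0$ has $\mathcal E(p)\le2\delta$. Lemma 2(a), applied to its real and imaginary parts, gives $1\le2\delta\lambda$.

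Now let $p\in H^1$ be arbitrary, and put $\phi(t)=\min\{\delta t,\pi/2\}$. Expanding the squares gives the IMS localization identity of spectral theory,
$$\mathcal E(p\cos\phi)+\mathcal E(p\sin\phi)=\mathcal E(p)+\|\dot\phi\,p\|_2^2.$$
The function $p\sin\phi$ vanishes at $0$. Extending it by zero and applying Plancherel's theorem gives $\mathcal E(p\sin\phi)\ge\delta^2\|p\sin\phi\|_2^2$. Together with Lemma 2(a), this yields
$$\delta^2\|p\|_2^2\le\mathcal E(p)+\delta^2\int_0^{\pi/(2\delta)}(1+\cos^2\delta t)\|p\|^2dt\le\Big(1+\frac{3\pi}4\delta\lambda\Big)\mathcal E(p)\le5\delta\lambda\,\mathcal E(p).$$
Lemma 2(c) completes (12). The first bound in (13) follows because $20\sqrt5<45$.

For the second bound, suppose that a protocol tolerates $\gamma>0$. Then $\gamma\le a$ by Theorem 1. Put $\sigma=\gamma/3$. The pair $(A+\sigma I,B)$ is stabilizable, since otherwise $f=\sigma x$ would give $x_1-x_2$ an uncontrollable mode that does not decay. The same protocol tolerates $2\gamma/3$ for this pair, and $\|A+\sigma I\|\le4a/3$.

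Let $X_\sigma$ solve (4) for the shifted pair. Theorem 1 gives $\|X_\sigma\|<1200a/\gamma^2$. Hence
$$\mathcal R(X_\sigma^{-1})=-2\sigma X_\sigma^{-1}\le-\frac{\gamma^3}{1800a}I.$$
By Lemma 2(b), $\gamma^3\le1800a\gamma_L^2$, and $1800^{1/3}<13$. ∎

**Remark 2.** Relations between Riccati solutions and the distance to uncontrollability are studied in [12]. Theorem 2 ties these quantities to the margin of every causal protocol. Its constants depend on neither the state dimension, the number of inputs, nor the number of agents.

**Remark 3.** The LMI in [1] contains a diagonal scaling $T$, with $\gamma^2T+QT^{-1}Q$ in place of $\gamma^2I+Q^2$. A scalar $T$ is equivalent to $T=I$. A nonscalar $T$ is not valid for general Lipschitz $f$. For example, take $A=\left[\begin{smallmatrix}-1&4\\0&-1\end{smallmatrix}\right]$, $B=0$ and $\gamma=1/2$. The scaled LMI holds with $Q=T=\operatorname{diag}(1,0.01)$, but $f(x)=\frac12\mathbf b_2\mathbf b_1^Tx$ produces the eigenvalue $\sqrt2-1>0$. This is why we use $T=I$.

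## III. Lipschitz Margin of Multi-Agent Systems with High-Order Integrator Dynamics

In this section the linear part is a chain of $n\ge3$ integrators:
$$A=\sum_{k=1}^{n-1}\mathbf b_k\mathbf b_{k+1}^T,\qquad B=\mathbf b_n.\tag{14}$$
The matrix $[\,sI-A\ \ B\,][\,sI-A\ \ B\,]^*$ is tridiagonal Toeplitz, with least eigenvalue $1+|s|^2-2|s|\cos\frac\pi{n+1}$. The distance to uncontrollability is therefore $\sin\frac{\pi}{n+1}$. In the same way $\delta=\sin\frac\pi n$, so (12) leaves a gap of order $\sqrt n$. We now close this gap. Put
$$\alpha_k=\prod_{j=1}^k\cot\frac{j\pi}{2n},\qquad\Lambda_n^2=\sum_{k=0}^{n-1}\alpha_k^2,\qquad G=\int_0^{\pi/4}\ln\cot t\,dt=0.9159\ldots$$

**Theorem 3.** *There is an absolute constant $c>0$ such that, for the agents (1), (14) and every $n\ge3$,*
$$\frac c{\Lambda_n}\le\gamma_L\le\gamma^*\le\frac{40}{\Lambda_n}.$$
*Moreover, $\gamma_L\asymp\gamma^*\asymp n^{1/4}\exp(-2Gn/\pi)$.*

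*Proof.* *Step 1: the upper bound.* Here $m=n-1$ and $a=1$. Let $K=A_2^TX$, and let $P(s)$ be the characteristic polynomial of the Hurwitz matrix $A_1-A_2K$. The return-difference identity for (4) reads
$$|P(\mathrm i\omega)|^2=\sum_{k=0}^m\omega^{2k}.\tag{15}$$
Selecting the roots in the left half-plane and applying the $q$-binomial theorem with $q=\exp(\mathrm i\pi/n)$, we obtain
$$P(s)=\prod_{j=1}^{m}\Big(1+s\exp\big(\mathrm i\pi(\tfrac jn-\tfrac12)\big)\Big)=\sum_{k=0}^m\alpha_ks^k.$$
Thus $K=(\alpha_0,\dots,\alpha_{m-1})$. Also $\alpha_{m-k}=\alpha_k$.

By (4), $\Lambda_n^2-1=\|K\|^2\le2\lambda+1$. Since $\Lambda_n^2\ge\alpha_0^2+\alpha_1^2\ge4$, we get $\lambda\ge\Lambda_n^2/4$. Theorem 2 now gives $\gamma^*\le40/\Lambda_n$.

*Step 2: the size of $\Lambda_n$.* Let $k_0=\lfloor n/2\rfloor$, and write $\ln\cot t=-\ln t+\ln(t\cot t)$. Apply Stirling's formula to the first term. The second is smooth on $[0,\pi/4]$, so its sum differs from the corresponding integral by $O(1)$. This gives
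$$\ln\alpha_{k_0}=\frac{2Gn}\pi-\frac12\ln n+O(1).$$
We have $\ln\cot(\pi/4-t)\ge2t$ on $[0,\pi/4)$ and $\ln\cot(\pi/4-t)\le3t$ on $[0,\pi/8]$. So the ratio $\alpha_{k_0-l}/\alpha_{k_0}$ is at most $\exp(-\pi l(l-1)/(2n))$. For large $n$ and $0\le l\le\sqrt n$, it is at least an absolute constant. By the symmetry of the $\alpha_k$,
$$\Lambda_n\asymp n^{1/4}\alpha_{k_0}\asymp n^{-1/4}\exp(2Gn/\pi).\tag{16}$$

*Step 3: the lower bound.* Consider $\dot\xi=A_1\xi+A_2v+w$ with $v=-K\xi$. We claim that the $L_2$ gain from $w$ to $x=(\xi,v)$ is at most $C\Lambda_n$, with $C$ absolute. Index the coordinates from $0$. At $s=\mathrm i\omega$, the equations are
$$sx_k-x_{k+1}=w_k\quad(0\le k<m),\qquad\sum_{k=0}^m\alpha_kx_k=0.$$
Reversing the order of the coordinates replaces $s$ by $1/s$ and divides $\|w\|$ by $|s|$. It therefore suffices to treat $|s|\le1$.

Put $y_k=-\sum_{j<k}s^{k-1-j}w_j$, so that $\|y\|\le n\|w\|$. Then
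$$x=y-\frac{\sum_k\alpha_ky_k}{P(s)}(1,s,\dots,s^m)^T.$$
Furthermore $\sum_k\alpha_ky_k=-\sum_jr_jw_j$, where the $r_j$ are the coefficients of the polynomial
$$r(z)=\frac{P(z)-P(s)}{z-s}.$$
By (15), $\|(1,s,\dots,s^m)\|=|P(s)|$. Hence
$$\|x\|\le\Big(n+\big(\textstyle\sum_j|r_j|^2\big)^{1/2}\Big)\|w\|.$$

By (15), $|P|\le\sqrt n$ on the segment $[-\mathrm i,\mathrm i]$. Bernstein's lemma says that a polynomial of degree $m$ bounded by $M$ on this segment is bounded by $M\varrho^m$ inside the ellipse with foci $\pm\mathrm i$ and sum of semiaxes $\varrho$. The disc $|z-s|\le1/12$ lies in the ellipse with semiaxes $13/12$ and $5/12$, for which $\varrho=3/2$. We use the maximum principle for $r$ inside this disc and the definition of $r$ outside it. For all $z$, this gives
$$|r(z)|\le12|P(z)|+24\sqrt n\,(3/2)^m.$$
Parseval's identity on the unit circle then gives
$$\big(\textstyle\sum_j|r_j|^2\big)^{1/2}\le12\Lambda_n+24\sqrt n\,(3/2)^m.$$
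Since $\exp(2G/\pi)=1.79\ldots>3/2$, the claim follows from (16).

Given $p\in H^1$, drive this system with $w=p$ from $\xi(0)=0$. Integration by parts gives
$$\|p\|_2^2=-\int_0^\infty\big((\dot p+A_1^Tp)^T\xi+(A_2^Tp)^Tv\big)dt\le\mathcal E(p)^{1/2}\,C\Lambda_n\|p\|_2.$$
By Lemma 2(c), $\gamma_L\ge1/(C\Lambda_n)$. ∎

**Remark 4.** For integrator chains, central coordination, memory and nonlinear feedback together improve on (2) by at most a constant factor, uniformly in $n$. The distance to uncontrollability overestimates the margin exponentially.

**Remark 5.** Catalan's constant and these cotangent products already occur in Kalyabin's work on Sobolev spaces on the half-line [13], [14]. The exponential growth of a closely related least-norm extrapolation problem is determined in [15]. Exponentially large Riccati solutions for integrator-like systems underlie the learning lower bounds in [16]. What Theorem 3 adds is the exact order of the Lipschitz margin over all protocols, with $(A,B)$ known.

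## IV. Extensions

The nonlinearity in Theorem 1 depends on time. In an integrator chain, the common position of the agents can serve as a clock. This leads to an obstruction with a single time-invariant $f$, the class considered in [1].

**Theorem 4.** *Consider two agents (1), (14) with $n\ge4$, and let $\gamma>40/\Lambda_{n-1}$. For every protocol that is well posed at level $\gamma$, there is a time-invariant $\gamma$-Lipschitz $f$ with the following property. For each integer $k\ge1$, some solution satisfies*
$$\|x_1(0)-x_2(0)\|=1/k,\qquad\sup_{t\ge0}\|x_1(t)-x_2(t)\|\ge k.$$

*Proof.* Let $\gamma_0=40/\Lambda_{n-1}$, and let $\Pi$ delete the first coordinate. If $\Delta$ has zero first row and column, then $z=\Pi(x_1-x_2)$ obeys the perturbed chain of order $n-1$. The construction in Theorem 1 used only this equation and well-posedness. By Step 1 of the proof of Theorem 3, it applies at level $\gamma_0$.

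Start from $x_1(0)=\mathbf b_2/k$ and $x_2(0)=0$. We obtain a Lipschitz $\Delta$ and a solution on some $[0,T_k]$ with $\|z(T_k)\|\ge k$ and $z_{\min}=\min_{[0,T_k]}\|z\|>0$. Define
$$y_i(t)=x_i(t)+(\vartheta_k+\Omega_kt)\mathbf b_1+\Omega_k\mathbf b_2,\qquad f(y_i(t))=\Delta(t)x_i(t),$$
for $t\in[0,T_k]$ and $i=1,2$. The added term solves $\dot y=Ay$ and leaves the relative state unchanged. So the $y_i$ solve the closed loop for $f$, provided that $f$ is well defined.

There is $L>0$, independent of $\Omega_k$ and $\vartheta_k$, such that
$$\|\Delta(t)x_i(t)-\Delta(s)x_j(s)\|\le\gamma_0\|\Pi(y_i(t)-y_j(s))\|+L|t-s|.$$
Hence $f$ is well defined and $\gamma$-Lipschitz on the two curves once
$$L|t-s|\le(\gamma-\gamma_0)\|y_i(t)-y_j(s)\|.\tag{17}$$
Let $M$ bound $\|x_1\|$ and $\|x_2\|$ on $[0,T_k]$. Choose $\tau>0$ so small that $L\tau\le(\gamma-\gamma_0)z_{\min}/2$, and that $\|\Pi(x_1(t)-x_2(s))\|\ge z_{\min}/2$ whenever $|t-s|\le\tau$. There are three cases.

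- If $i\ne j$ and $|t-s|\le\tau$, then (17) holds by the choice of $\tau$.
- If $i\ne j$ and $|t-s|>\tau$, the first coordinates differ by at least $(\Omega_k-2M/\tau)|t-s|$.
- If $i=j$, the first coordinates differ by at least $(\Omega_k-M)|t-s|$.

Thus (17) holds for large $\Omega_k$.

The values of $f$ on the $k$-th pair of curves are bounded and do not depend on $\vartheta_k$. Choosing $\vartheta_1,\vartheta_2,\dots$ successively large therefore makes $f$ $\gamma$-Lipschitz on the union of all the curves. Kirszbraun's theorem extends $f$ to $\mathbf R^n$ with the same constant. ∎

**Remark 6.** When (3) is feasible, the Lyapunov function of [1] bounds the disagreement in terms of its initial size and the initial weights, uniformly over absolute positions. Theorem 4 shows that no well-posed protocol retains this guarantee beyond an absolute constant times $\gamma_L$. It does not exclude nonuniform convergence for time-invariant $f$.

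## V. Examples

**Example 1.** The distance to uncontrollability can overestimate the margin by any factor already for $n=3$. Let
$$A=\begin{bmatrix}1&\beta&0\\0&1&\beta\\0&0&1\end{bmatrix},\qquad B=\mathbf b_3,\qquad0<\beta\le1.$$
By the computation after (14), the distance is at least $\beta/\sqrt2$. The function $p=\exp(-t)(1,-\beta t)^T$ has $\mathcal E(p)=\beta^4/4$, so $\lambda\ge4/\beta^4$ by Lemma 2(a). Since $a\le2$, Theorem 2 gives $\gamma^*\le15\beta^2$.

**Example 2.** The right side of (13) cannot be replaced by a constant, or by any function of $n$ alone. Let $0<\epsilon\le1/30$ and
$$A=\begin{bmatrix}0&1&400\epsilon^4\\-\epsilon^2&0&0\\0&0&0\end{bmatrix},\qquad B=\mathbf b_3.$$
The eigenvector $(\mathrm i\epsilon,1)^T$ of $A_1^T$ and Lemma 2(d) give $\gamma_L\le\delta\le400\epsilon^5$. We show that two agents can tolerate $\gamma=\epsilon^4$. The construction adapts the oscillator with uncertain input direction used in [9]: control is applied only in a narrow sector.

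Set $u_2=0$, and write $x_1-x_2=(\xi_1,\xi_2,v)$ and $z=(\xi_1,\xi_2/\epsilon)=r(\cos\varphi,\sin\varphi)$. Then
$$\dot z_1=\epsilon z_2+400\epsilon^4v+w_1,\qquad\dot z_2=-\epsilon z_1+w_2/\epsilon,\qquad\dot v=u_1+w_3,$$
with $\|w\|\le\epsilon^4(r+|v|)$. Define
$$\psi(\varphi)=\max\{0,1-|\sin\varphi|/\epsilon\},\qquad\hat v(z)=-\frac{z_1\psi(\varphi)}{5\epsilon^2}.$$
The function $\hat v$ is globally Lipschitz. When $v=\hat v(z)$,
$$\frac{\dot r}r\le-80\epsilon^2\psi\cos^2\varphi+2\epsilon^3+0.4\epsilon^2\psi\le2\epsilon^3-30\epsilon^2\psi,$$
$$|\dot\varphi+\epsilon|\le82\epsilon^3+0.4\epsilon\le\epsilon/2.$$

The mean $\bar\psi$ of $\psi$ over a period is at least $\epsilon/\pi$. Let $h$ be periodic with $h'=-20\epsilon(\psi-\bar\psi)$. Then $\frac d{dt}h(\varphi)\le30\epsilon^2\psi-3\epsilon^3$. So the globally Lipschitz function $W=r\exp(h(\varphi))$ satisfies $\dot W\le-\epsilon^3W$ when $v=\hat v(z)$.

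For general $v$, put $y=v-\hat v(z)$ and $u_1=-Ly$. Split $w$ into a part of norm at most $\epsilon^4(r+|\hat v|)$ and a part of norm at most $\epsilon^4|y|$. Almost everywhere,
$$\dot W\le-\epsilon^3W+C|y|,\qquad\tfrac d{dt}|y|\le-L|y|+C(W+|y|),$$
where $C$ depends only on $\epsilon$. For large $L$, the function $W+\epsilon^3|y|/(2C)$ decays exponentially. The protocol is static and globally Lipschitz, so it is well posed, and it tolerates $\epsilon^4$.

Hence $\gamma^*\ge\epsilon^4\ge(\gamma_L/400)^{4/5}$. Since $1\le a\le2$, there is an absolute $c>0$ with
$$\frac{\gamma^*}{\gamma_L}\ge c\Big(\frac a{\gamma_L}\Big)^{1/5}\ge c\Big(\frac a\delta\Big)^{1/5},$$
and the right side tends to infinity as $\epsilon\to0$. Neither exponent in (13) can therefore be lowered below $1/5$.

## VI. Conclusion

For unknown, possibly time-dependent nonlinearities that may enter every state equation, we have bounded the gain of any relative-state protocol over the adaptive protocol of [1] by a dimension-free factor. For integrator chains this factor is an absolute constant, and the margin has order $n^{1/4}\exp(-2Gn/\pi)$.

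Three questions remain open. The best exponents in (13) are only located in $[1/5,1/2]$ and $[1/5,1/3]$, respectively. Nonlinearities entering through a general matrix $D_1$ are not covered. For time-invariant $f$, we have excluded uniform bounds for two integrator chains, but not asymptotic consensus.

## References

[1] Z. Li, W. Ren, X. Liu, and M. Fu, "Consensus of multi-agent systems with general linear and Lipschitz nonlinear dynamics using distributed adaptive protocols," *IEEE Trans. Automat. Control*, vol. 58, pp. 1786–1791, 2013. Numbering follows arXiv:1109.3799.

[2] Z. Li, W. Ren, X. Liu, and L. Xie, "Distributed consensus of linear multi-agent systems with adaptive dynamic protocols," *Automatica*, vol. 49, pp. 1986–1995, 2013.

[3] Z. Li, G. Wen, Z. Duan, and W. Ren, "Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs," arXiv:1312.7377.

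[4] Z. Li, X. Liu, M. Fu, and L. Xie, "Global $H_\infty$ consensus of multi-agent systems with Lipschitz nonlinear dynamics," arXiv:1202.5447.

[5] R. Rajamani and Y. M. Cho, "Existence and design of observers for nonlinear systems: Relation to distance to unobservability," *Int. J. Control*, vol. 69, 1998.

[6] C. Aboky, G. Sallet, and J.-C. Vivalda, "Observers for Lipschitz non-linear systems," *Int. J. Control*, vol. 75, 2002.

[7] P. P. Khargonekar, I. R. Petersen, and K. Zhou, "Robust stabilization of uncertain linear systems: Quadratic stabilizability and $H^\infty$ control theory," *IEEE Trans. Automat. Control*, vol. 35, 1990.

[8] K. Poolla and T. Ting, "Nonlinear time-varying controllers for robust stabilization," *IEEE Trans. Automat. Control*, vol. 32, 1987.

[9] F. Blanchini and A. Megretski, "Robust state feedback control of LTV systems: Nonlinear is better than linear," *IEEE Trans. Automat. Control*, vol. 44, 1999.

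[10] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Automat. Control*, vol. 45, 2000.

[11] J. L. Willems and J. C. Willems, "Feedback stabilizability for stochastic systems with state and control dependent noise," *Automatica*, vol. 12, 1976.

[12] P. Gahinet and A. J. Laub, "Algebraic Riccati equations and the distance to the nearest uncontrollable pair," *SIAM J. Control Optim.*, vol. 30, 1992.

[13] G. A. Kalyabin, "The best extension operators for Sobolev spaces on the half-line," *Funktsional. Anal. i Prilozhen.*, vol. 36, no. 2, pp. 28–37, 2002.

[14] G. A. Kalyabin, "Sharp constants in inequalities for intermediate derivatives (the Gabushin case)," *Funktsional. Anal. i Prilozhen.*, vol. 38, no. 3, pp. 29–38, 2004.

[15] G. A. Kalyabin, "Extrapolations with the least norms in the Sobolev spaces $W_2^n$ on the half-axis and the whole axis," *Trudy Mat. Inst. Steklova*, vol. 243, pp. 230–236, 2003.

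[16] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," arXiv:2205.14035.
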